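# Sharp Logarithmic Curvature Dependence of Geometric Euler–Maruyama on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Wasserstein-1 error of the geometric Euler–Maruyama scheme depends on a bound $L_R$ for the curvature tensor. Cheng, Zhang and Sra bound this error by $\mathrm{poly}(L_R)\,\tilde O(\sqrt\delta)$ for stepsizes $\delta\le 1/\mathrm{poly}(L_R)$. In every dimension $d\ge6$, for $\delta$ small and $\delta L_R$ large, we construct a closed manifold with $\mathrm{Ric}\ge1$ on which the driftless scheme, started at a suitable point, has error at least of order $\min\{1,\sqrt\delta\log(\delta L_R)\}$. We then prove the matching upper bound $O(\sqrt\delta\log(2+\delta L_R))$, from every starting point, for closed manifolds with Ricci curvature bounded below and bounded Lipschitz drift. It holds on a short time interval, and for all time if the diffusion is contractive. It requires no relation between $\delta$ and $L_R$, and no lower bound on volume.

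## 1 Introduction

Many sampling algorithms on a Riemannian manifold $(M,g)$ discretize the stochastic differential equation (SDE)
$$dx(t)=\beta(x(t))\,dt+dB^g_t,\tag{1.1}$$
where $\beta$ is a vector field and $B^g$ is Brownian motion on $M$. The simplest discretization is the *geometric Euler–Maruyama scheme*
$$x_{k+1}=\mathrm{Exp}_{x_k}\big(\delta\beta(x_k)+\sqrt\delta\,\zeta_k\big),\tag{1.2}$$
with $\zeta_k$ a standard Gaussian vector in $T_{x_k}M$. Its convergence to (1.1) as $\delta\to0$ is classical [Jør75].

Cheng, Zhang and Sra made this convergence quantitative in intrinsic terms [CZS22a, Theorem 1; CZS22b]. For dissipative Lipschitz drifts they prove a $W_1$ error of $\tilde O(\sqrt\delta)$. They use a Ricci lower bound to make the SDE contract, and a bound $L_R$ on the full curvature tensor to control the discretization. Both the error and the inverse of the admissible stepsize are polynomial in $L_R$. As they point out, the Ricci bound can be much better than the one implied by $L_R$. This raises the question of how much dependence on $L_R$ is necessary.

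Later work has improved other aspects of the result. Weak order one holds for smooth test functions on a fixed compact manifold [BLST23], and strong order $1/2$ holds under extrinsic curvature bounds [ZS26]. The mixing bounds for geodesic walks in [MS18, Jia26] also depend polynomially on the curvature bound. We know of no published lower bound for the error in terms of $L_R$. Nor do we know of a published uniform upper bound for $\delta L_R\gg1$, when a single step can cross many conjugate points.

### Goals and Contributions

**Goal I.** The first goal is to show that $L_R$ cannot be removed, even with zero drift and positive Ricci curvature.

*Contributions toward Goal I.*

- For $d\ge6$, $\delta$ small and $\delta L_R$ large, we construct metrics on $S^4\times S^{d-4}$ with positive Ricci curvature on which the driftless scheme moves ballistically. Each step advances by order $\sqrt\delta$ in one fixed direction, for about $\min\{\log(\delta L_R),\delta^{-1/2}\}$ steps (Lemmas 1 and 2).
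- We show that the resulting error, of order $\min\{1,\sqrt\delta\log(\delta L_R)\}$, is still present at time one (Theorem 1).

**Goal II.** The second goal is to show that this example is the worst possible.

*Contributions toward Goal II.*

- On closed manifolds with a Ricci lower bound and a bounded Lipschitz drift, we replace $\mathrm{poly}(L_R)$ by $\log(2+\delta L_R)$ and remove $L_R$ from the stepsize restriction (Theorem 2). The constants remain polynomial in the dimension. The bound holds for short times, and for all times if the SDE is contractive.
- Together the two theorems give the worst-case error under $\mathrm{Ric}\ge1$ and $\beta=0$ up to dimensional constants, for $d\ge6$, $\delta$ small and $\delta L_R$ large (Corollary 1).

## 2 Preliminaries: notation and assumptions

Throughout, $M$ is a smooth closed connected Riemannian manifold of dimension $d\ge2$, and $\beta$ is smooth. We write $h=\sqrt\delta$, and $|A|$ for the volume of a Borel set $A$.

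**Assumption 1.** $|\beta|\le L_\beta$, and $|\nabla_v\beta|\le L_\beta'|v|$ for all tangent vectors $v$.

**Assumption 2.** $\langle R(u,v)w,z\rangle\le L_R|u||v||w||z|$ for all $x$ and all $u,v,w,z\in T_xM$.

**Assumption 3.** $\mathrm{Ric}\ge-L_{\mathrm{Ric}}$, where $L_{\mathrm{Ric}}\ge0$.

Let $P$ be the Markov operator of (1.2), and let $S_t$ be the semigroup of (1.1), with generator $\frac12\Delta+\beta\cdot\nabla$. The corresponding objects for $\beta=0$ are $P_0$ and $H_t$. Put $D_n=P^n-S_{n\delta}$. The *error after $n$ steps* is
$$e_n=\sup_xW_1\big(P^n(x,\cdot),S_{n\delta}(x,\cdot)\big)=\sup_{\mathrm{Lip}f\le1}\|D_nf\|_\infty .$$
We often use the identity
$$D_{n+k}=P^nD_k+D_nS_{k\delta}.\tag{2.1}$$
Exceptional sets are measured by their *thickness* at the scale of one step,
$$\Theta(A)=\sup_x\frac{|A\cap B(x,h)|}{|B(x,h)|}.$$

Replacing $(g,\beta,\delta)$ by $(\lambda^2g,\lambda^{-2}\beta,\lambda^2\delta)$ leaves the chain and $\delta L_R$ unchanged, and multiplies $e_n$ by $\lambda$. With $\lambda^2=d(1+L_{\mathrm{Ric}}+L_\beta^2+L_\beta')$ we reach the normalization
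$$L_{\mathrm{Ric}}\le1/d,\qquad L_\beta\le1,\qquad L_\beta'\le1.\tag{2.2}$$

## 3 A Construction with Positive Ricci Curvature and a Lower Bound

In this section $\beta=0$ and $d\ge6$.

### 3.1 Construction of the Metric

Let $\Sigma$ be the unit sphere of dimension $\nu=d-4$, and let $s:\Sigma\to[-1,1]$ be one of its Euclidean coordinates. Fix a small $\eta=\eta(d)>0$. Let $N$ be large in terms of $d$ and $\eta$, and assume $hN\le1$. For $r\in[0,\pi/2]$ set
$$\rho_*=\eta h,\qquad \epsilon=\rho_*e^{-2N},\qquad \rho=(\sin^2r+\epsilon^2)^{1/2},$$
$$a=\Big(\frac\epsilon\rho\Big)^{1/4}\sin r,\qquad b=\frac{(1+\epsilon^2)^{1/8}}{\rho^{1/4}}\cos r,\qquad w=1+\frac{\eta}{1+(\rho/\rho_*)^{1/8}}.$$
Fix $\chi_1\in C_c^\infty(\mathbb R)$ with $|\chi_1|\le2$ and $\chi_1(t)=t$ on $[-1,1]$. Fix a smooth $\chi_2:\mathbb R\to[0,1]$ that equals $0$ for $t\le0$ and $1$ for $t\ge1$. Define
$$\chi=\eta N\,\chi_1\Big(\frac s{hN}\Big)\,\chi_2\Big(\frac{\log(\rho_*/\rho)}N\Big),$$
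$$g=dr^2+a^2g_{S^2}+b^2e^{2\chi}d\theta^2+w^2g_\Sigma,\qquad\theta\in\mathbb R/2\pi\mathbb Z.\tag{3.1}$$
Let $o$ be a point with $r=0$ and $s=0$.

**Remark 1.** The metric has three ingredients.

- The $\theta$-circle shrinks as $\rho$ grows. By Clairaut's relation, a typical geodesic increases $\rho$ only by a bounded factor, however long it runs. So the scheme needs order $N$ steps to leave the region near $r=0$.
- In that region $\chi=\eta s/h$. This tilt pushes geodesics with $\theta$-momentum toward larger $s$.
- The tilt creates negative Ricci curvature along $\Sigma$. The nearly constant factor $w$ pays for it.

The four-dimensional part $dr^2+a^2g_{S^2}+b^2d\theta^2$ is a variant of Pan's metrics [Pan22], which belong to the line of examples in [Nab80, PW22]. The use of a bounded warping factor like $w$ goes back to Kasue and Washio [KW90].

**Lemma 1.** Formula (3.1) defines a smooth metric on $S^4\times\Sigma$ with $\mathrm{Ric}\ge1/64$. Its curvature tensor is bounded by $C(d)\epsilon^{-2}$.

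**Lemma 2.** There is $c_1=c_1(d)\in(0,1)$ with the following property. Let $K=\lfloor c_1N\rfloor$, and start (1.2) at $x_0\in B(o,\epsilon)$. Then $\mathbb P\big(s(x_K)\ge\eta hK/8\big)\to1$ as $N\to\infty$, uniformly in $h$ and $x_0$.

Brownian motion, in contrast, hardly feels the tilt.

**Lemma 3.** For $t\le64$ there is a function $q_t$ with $e^{-\nu t/2}\le q_t\le1$ and $\|H_ts-q_ts\|_\infty\le C(d)h$.

These lemmas are proved in Appendix A.

### 3.2 The Lower Bound

**Theorem 1.** For every $d\ge6$ there are $c,C>0$, depending only on $d$, such that the following holds. If $\delta\le c$ and $\delta L_R\ge C$, then $S^4\times S^{d-4}$ carries a smooth metric satisfying $\mathrm{Ric}\ge1$ and Assumption 2 for which, with $\beta=0$,
$$e_n\ge c\min\{1,\sqrt\delta\log(\delta L_R)\}\qquad\text{whenever }C\sqrt\delta\le n\delta\le1 .$$

The proof is in Appendix A.4.

#### 3.2.1 Discussion of Theorem 1

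**Limits on improvement.** Let $\gamma\in[\frac12,1]$. Suppose that $\sup_ne_n\le F(L_R)\delta^\gamma$ for all $\delta\le1/F(L_R)$, on all closed $d$-manifolds with $\mathrm{Ric}\ge1$ and $\beta=0$. Let $L_R$ be large. Taking $\delta=L_R^{-1/2}$ gives $F(L_R)\ge c\log L_R$, and taking $\delta=C/L_R$ gives $F(L_R)\ge cL_R^{\gamma-1/2}$. So some dependence on $L_R$ is unavoidable, and every exponent better than the $1/2$ of [CZS22a] costs a power of $L_R$.

**Scope.** The examples have $\delta L_R\ge C$, so they are consistent with [CZS22a] and with first-order convergence on a fixed manifold. The theorem concerns the approximation of the SDE at finite times. It does not concern stationary bias, since $P_0$ preserves the volume measure. We prove no lower bound for $d\le5$.

#### 3.2.2 Proof Sketch of Theorem 1

Take $N\approx\min\{\log(\delta L_R),1/h\}$, and evaluate $P^{n+K}s$ near $o$ in two ways. Writing it as $P^K(P^ns)$, Lemmas 2 and 3 give the lower bound $chN-e_n$. Writing it as $P^n(P^Ks)$ gives the upper bound $e_n+Ch$ at a suitable starting point. The reason is that after $n\ge CN$ steps the scheme has left the region where it drifts, which we deduce from Lemma 4 below.

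## 4 A Matching Upper Bound

**Theorem 2.** Let $M$ be closed, and let Assumptions 1–3 hold. There is $\mathcal C=\mathrm{poly}(d,L_{\mathrm{Ric}},L_\beta,L_\beta')$ such that, if $\delta\le1/\mathcal C$, then
$$e_n\le\mathcal C\sqrt\delta\,\log(2+\delta L_R)\qquad\text{for }n\delta\le1/\mathcal C.$$
If in addition $\mathrm{Lip}(S_tf)\le\Gamma e^{-\alpha t}\mathrm{Lip}f$ for all $t$ and $f$, with $\alpha>0$, then
$$\sup_ne_n\le\mathcal C\,\Gamma\,(1+\alpha^{-1})\sqrt\delta\,\log(2+\delta L_R).$$

The proof occupies Appendices B–D.

### 4.1 Discussion of Theorem 2

**Contraction.** Under the distant-dissipativity hypotheses of [CZS22a], their Lemma 3, which is due to Eberle [Ebe16], supplies $\Gamma$ and $\alpha$ independent of $L_R$. So on closed manifolds their $\tilde O(\varepsilon^{-2})$ sampling guarantee holds with only a factor $\log^2(2+L_R)$ for the curvature. We do not treat noncompact manifolds.

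**The sharp rate.** If $\mathrm{Ric}\ge1$ and $\beta=0$, we may take $\Gamma=1$ and $\alpha=1/2$. The diameter is then at most $\pi\sqrt{d-1}$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** Let $d\ge6$, $\delta\le c(d)$ and $\delta L_R\ge C(d)$. Over closed $d$-manifolds satisfying $\mathrm{Ric}\ge1$ and Assumption 2, with $\beta=0$,
$$\sup_M\sup_ne_n\ \asymp_d\ \min\{1,\sqrt\delta\log(\delta L_R)\}.$$

### 4.2 Proof Sketch and Main Ingredients

Synchronous coupling can expand distances by $e^{\sqrt{\delta L_R}}$ per step, so we work with operators instead.

**I. An estimate that does not involve $L_R$.** Liouville's theorem and Bochner's formula compare $P^n$ with $S_{n\delta}$ in $L^2$. The same two tools appear in the work of Eberle and Lörler on lifts [EL24], and Lebeau and Michel make a spectral comparison for the ball walk on a fixed manifold [LM10]. We localize with Davies' exponential weights [Dav89]. We then pass from large scales to small ones, in the spirit of [AL87]. The outcome is that the error is $O(h)$ outside exponentially thin sets.

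**Lemma 4.** Assume (2.2). There is $C=\mathrm{poly}(d)$ such that, if $\delta\le1/C$, $k\delta\le1/C$ and $\mathrm{Lip}f\le1$, then

(a) $\Theta(\{|P^nD_kf|>Ch\})\le e^{C-n/C}$ for all $n\ge0$;

(b) $\Theta(\{|D_kf|>Cjh\})\le e^{-j}$ for all $j\ge1$.

**II. Squaring the thickness.** Put $\Lambda=2+\delta L_R$. The points from which one step is likely to land in $A$ form a set of thickness at most $\Lambda^C\Theta(A)^2$ (Lemma 9). This is a set version of dispersion for kinetic transport [CP96], summed over short time intervals as in [BGT04]. After $O(\log\Lambda)$ steps, the exceptional set has thickness at most $\exp(-\Lambda^C)$.

**III. Reaching every point.** Up to a controlled additive error, $D_nf$ is Lipschitz with constant $\exp(\Lambda^C)$ (Lemma 10). This crude bound is enough to cross the set that remains after II.

## Appendix A. The Lower Bound

Constants in this appendix depend only on $d$. In A.1–A.3, constants named $C$ do not depend on $\eta$.

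### A.1 Proof of Lemma 1

**Step 1: The four-sphere.** Let $g_4=dr^2+a^2g_{S^2}+b^2d\theta^2$. At $r=0$, the function $a$ is odd with $a'=1$, while $b,\rho,w$ are even. About $r=\pi/2$, the function $b$ is odd with $b'=-1$, while $a,\rho,w$ are even. So $g_4$ is a smooth metric on $S^4$. Since $\chi$ vanishes near $r=\pi/2$, the metric $g$ is smooth too.

Put $\psi=\log\rho$, $\tau=\sin^2r/\rho^2\in[0,1)$ and $\kappa=\cos^2r/\rho^2=\rho^{-2}-\tau$. Then
$$\psi'\cot r=\kappa,\qquad\psi'\tan r=\tau,\qquad\psi'^2=\kappa\tau,\qquad\psi''=\kappa(1-2\tau)-\tau.$$
Since $a'/a=\cot r-\psi'/4$ and $b'/b=-\tan r-\psi'/4$, we obtain
$$-\frac{a''}a=\frac{12-9\tau}{16}\kappa+1-\frac\tau4,\qquad-\frac{b''}b=\frac{4-9\tau}{16}\kappa+1-\frac{3\tau}4,\qquad-\frac{a'b'}{ab}=\frac{4-\tau}{16}\kappa+1-\frac\tau4 .$$
Also $a'=\cos r\,(1-\tau/4)(1-\tau)^{1/8}\in[0,1]$ and $1-a'\le C\tau$. Hence
$$0\le(1-a'^2)/a^2\le C\rho^{-3/2}\epsilon^{-1/2}.$$
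These four quantities are the eigenvalues of the curvature operator of $g_4$, and all are $O(\epsilon^{-2})$.

The Ricci eigenvalues of $g_4$ are
$$-\frac{2a''}a-\frac{b''}b,\qquad-\frac{b''}b-\frac{2a'b'}{ab},\qquad-\frac{a''}a-\frac{a'b'}{ab}+\frac{1-a'^2}{a^2}.$$
Each is at least $\kappa/16+1$, so $\mathrm{Ric}_4\ge\rho^{-2}/16$. Moreover $|\nabla\psi|\le\rho^{-1}$, $|\nabla^2\psi|\le C\rho^{-2}$, and
$$\Delta_4\psi=(3-\tfrac{11}4\tau)\kappa-2\tau\ge\tfrac14\rho^{-2}-3 .$$

**Step 2: The factor $\Sigma$.** Let $\mu=-dw/d\psi=\frac\eta8\,y(1+y)^{-2}$, where $y=(\rho/\rho_*)^{1/8}$. Then $0<\mu\le\eta$ and $|d\mu/d\psi|\le\mu/8$. Therefore
$$|\nabla w|\le\mu\rho^{-1},\qquad|\nabla^2w|\le C\mu\rho^{-2},\qquad-\Delta_4w\ge\mu(\tfrac18\rho^{-2}-3).\tag{A.1}$$
On $\{\rho\le\rho_*\}$ we have
$$\mu\ge\frac{\eta\rho}{32\rho_*},\qquad\text{and hence}\qquad h^{-2}\le32\eta\,\mu\rho^{-2}.\tag{A.2}$$

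The Ricci tensor of the warped product $g_0=g_4+w^2g_\Sigma$ is block diagonal. For small $\eta$, its blocks on $TS^4$ and $T\Sigma$ satisfy
$$\mathrm{Ric}_4-\nu\frac{\nabla^2w}w\ge\frac1{20\rho^2},\qquad(\nu-1)\frac{1-|\nabla w|^2}{w^2}-\frac{\Delta_4w}w\ge\frac12+\frac\mu{10\rho^2}.\tag{A.3}$$
The new entries of the curvature tensor are $-\nabla^2w/w$ and $(1-|\nabla w|^2)/w^2$. Both are $O(\rho^{-2})$.

**Step 3: The tilt.** For $r<\pi/2$, both $g_0$ and $g$ are warped products with circle fibre over $\bar g=dr^2+a^2g_{S^2}+w^2g_\Sigma$. Passing from $g_0$ to $g$ changes only the curvatures that involve the $\theta$-direction. It changes them by $-T$, where
$$T=\frac{\bar\nabla^2(be^\chi)}{be^\chi}-\frac{\bar\nabla^2b}b=\bar\nabla^2\chi+d\chi\otimes d\chi+d\log b\otimes d\chi+d\chi\otimes d\log b.$$
Thus the Ricci tensor changes by $-T$ orthogonally to the circle and by $-\mathrm{tr}\,T$ along it, with no mixed term.

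The tensor $T$ is supported in $\{\rho\le\rho_*\}$. There $|d\log b|\le C/\rho$, and $|\partial_\psi^i\partial_s^j\chi|\le C\eta h^{-j}$ for $1\le i+j\le2$. Let $X$ be a unit vector in the $(r,S^2)$-directions, and let $V$ be a unit vector tangent to $\Sigma$. Then
$$\bar\nabla^2\psi(X,V)=0,\qquad\bar\nabla^2\psi(V,V)=\langle\nabla\psi,\nabla w\rangle/w,$$
$$\bar\nabla^2s(X,X)=0,\qquad|\bar\nabla^2s(X,V)|\le|\nabla w|,\qquad|\bar\nabla^2s(V,V)|\le1.$$
It follows that
$$|T(X,X)|\le\frac{C\eta}{\rho^2},\qquad|T(X,V)|\le\frac{C\eta}{h\rho},\qquad|T(V,V)|\le C\eta\Big(\frac1{h^2}+\frac\mu{\rho^2}\Big).$$
By (A.2), for $X$ and $V$ of any length,
$$|T(X+V,X+V)|\le C\eta\rho^{-2}(|X|^2+\mu|V|^2).$$
For small $\eta$ this is absorbed by (A.3). So $\mathrm{Ric}_g\ge\min\{\rho^{-2}/32,1/2\}\ge1/64$, and the curvature tensor remains $O(\epsilon^{-2})$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal K=\{\rho\le\rho_*e^{-N},\ |s|\le hN/2\}$. On $\mathcal K$ we have $\chi=\eta s/h$, $|s|\le1/2$ and $|w-1-\eta|\le e^{-N/8}$. A step of the scheme is a geodesic $\gamma:[0,h]\to M$ whose initial velocity $\zeta$ is a standard Gaussian. Let $\zeta^\theta$ be the $\theta$-component of $\zeta$, and let $\zeta'$ be its component orthogonal to $\Sigma$.

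**Step 1: The scheme stays in $\mathcal K$.** Put $\phi=be^\chi$. Along a geodesic, $\phi^2\dot\theta$ is constant and $|\phi\dot\theta|\le|\zeta|$. Thus
$$\phi(\gamma(t))\ge\phi(\gamma(0))\,|\zeta^\theta|/|\zeta|.$$
The variables $Z_j=|\zeta_j|+\log(|\zeta_j|/|\zeta_j^\theta|)$ are i.i.d. and integrable, and their law depends only on $d$. Take $c_1=1/(32\,\mathbb EZ_0)$. With probability tending to one, $\sum_{j<K}Z_j\le N/16$.

On this event, along the first $K$ geodesics we have $|s|\le\epsilon+hN/16$ and $\log\phi\ge\log\phi(x_0)-N/16$. Since $|\chi|\le2\eta N$ and $r(x_0)\le\epsilon$, the second inequality gives
$$\log(\rho/\epsilon)\le N/4+16\eta N+4<N.$$
So these geodesics lie in $\mathcal K$.

**Step 2: A fixed share of the energy goes to the circle.** Let $\gamma$ lie in $\mathcal K$, and let $z(t)$ be its projection to $\Sigma$. Let $E_\theta(t)$ and $E_\Sigma(t)$ be the squared lengths of the $\theta$- and $\Sigma$-components of $\dot\gamma$. The Euler–Lagrange equation for $z$, written in the metric $g_\Sigma$, is
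$$\frac D{dt}(w^2\dot z)=\frac\eta hE_\theta\nabla s.\tag{A.4}$$
So $|w^2\dot z|=wE_\Sigma^{1/2}$ changes by at most $\eta|\zeta|^2$ during the step. Hence $E_\Sigma(t)\le E_\Sigma(0)+C\eta(1+|\zeta|)^3$.

On $\mathcal K$, the Hessian of $\Phi=\frac12\sin^2r$ is diagonal. Its entries in the $r$, $S^2$, $\theta$ and $\Sigma$ directions are
$$\cos2r,\qquad(1-\tau/4)\cos^2r,\qquad-\sin^2r-\tfrac\tau4\cos^2r,\qquad-\mu\tau w^{-1}\cos^2r .$$
They are at least $\frac12$, $\frac12$, $-\frac12$ and $-\eta$, respectively. Therefore, along $\gamma$,
$$E_\theta\ge\tfrac12(|\zeta|^2-E_\Sigma)-\eta|\zeta|^2-\ddot\Phi\ge\tfrac12|\zeta'|^2-C\eta(1+|\zeta|)^3-\ddot\Phi .$$
Also
$$\Big|\int_0^h(h-t)\ddot\Phi\,dt\Big|=|\Phi(h)-\Phi(0)-h\dot\Phi(0)|\le\rho_*^2+h\rho_*|\zeta|.$$
Since $\rho_*=\eta h$, we conclude that
$$\int_0^h(h-t)E_\theta\,dt\ge\frac{h^2}4\big(|\zeta'|^2-C\eta(1+|\zeta|)^3\big).\tag{A.5}$$

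**Step 3: The drift.** By (A.4) and $\nabla^2s=-s\,g_\Sigma$,
$$\frac d{dt}(w^2\dot s)=\frac\eta hE_\theta(1-s^2)-sE_\Sigma\ge\frac\eta{2h}E_\theta-|\zeta|^2 .$$
Integrate twice, use (A.5), and replace $w$ by $1+\eta$. For large $N$ we have $h+e^{-N/8}\le\eta^2$, so
$$s(\gamma(h))-s(\gamma(0))\ge hY,\qquad Y=ds(\zeta)+\frac\eta{16}|\zeta'|^2-C\eta^2(1+|\zeta|)^3 .$$

Let $Y_j$ be this variable at step $j$. Given the past, $Y_j$ has variance at most $C$, and mean at least $\eta/4-C\eta^2\ge\eta/5$. By Chebyshev's inequality, $\sum_{j<K}Y_j\ge\eta K/6$ with probability tending to one. On the intersection with the event of Step 1,
$$s(x_K)\ge\eta hK/6-\epsilon\ge\eta hK/8.\qquad∎$$

### A.3 Proof of Lemma 3

Let $H^0_t$ and $\Delta_0$ be the heat semigroup and Laplacian of $g_0$. Separation of variables gives $H_t^0s=q_ts$, where $q_t=q_t(r)$ solves
$$\partial_tq=\tfrac12(\Delta_0q-\nu w^{-2}q),\qquad q_0=1.$$
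The maximum principle gives the bounds on $q_t$. By (A.3), $g_0$ has nonnegative Ricci curvature, so $|\nabla H^0_ts|\le1$.

On functions independent of $\theta$ we have $\Delta=\Delta_0+\langle\nabla\chi,\nabla\cdot\rangle$. Duhamel's formula then yields
$$|H_ts-q_ts|\le\frac12\int_0^tH_{t'}|\nabla\chi|\,dt'.$$
By (A.1),
$$-\Delta w=-\Delta_4w-\nu|\nabla w|^2/w-\langle\nabla\chi,\nabla w\rangle\ge\mu\rho^{-2}/10-1 .$$
Together with (A.2), this gives
$$|\nabla\chi|\le C\eta\rho^{-1}1_{\{\rho\le\rho_*\}}\le C\rho_*\mu\rho^{-2}\le Ch(1-\Delta w).$$
Finally, $\int_0^tH_{t'}(1-\Delta w)\,dt'=t+2(w-H_tw)\le66$. ∎

### A.4 Proof of Theorem 1

After scaling the metric by $1/64$, it suffices to prove the theorem with $\mathrm{Ric}\ge1/64$ and $n\delta\le64$. Use (3.1) with
$$N=\min\{\tfrac18\log(\delta L_R),1/h\}.$$
The hypotheses make $N$ as large as needed. By Lemma 1, the curvature tensor is bounded by $C\eta^{-2}e^{4N}/\delta\le L_R$. The function $s$ is 1-Lipschitz, and (2.2) holds.

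Let $K$ be as in Lemma 2, so that $K\delta\le h$. By Bishop–Gromov,
$$|B(o,\epsilon)|\ge(\epsilon/h)^d|B(o,h)|\ge e^{-CN}|B(o,h)|.$$
The condition $n\delta\ge Ch$ implies $n\ge CN$. So Lemma 4(a), which is proved independently in Appendices B and C, provides $x_0\in B(o,\epsilon)$ with $|P^nD_Ks(x_0)|\le Ch$.

Lemma 3 gives $\|H_{K\delta}s-s\|_\infty\le Ch$ and $|H_{n\delta}s(x_0)|\le Ch$. Hence
$$P^{n+K}s(x_0)=P^nD_Ks(x_0)+P^nH_{K\delta}s(x_0)\le P^ns(x_0)+Ch\le e_n+Ch .$$
On the other hand, again by Lemma 3,
$$P^{n+K}s(x_0)=\mathbb E[(P^ns)(x_K)]\ge\mathbb E[(q_{n\delta}s)(x_K)]-e_n-Ch .$$
On the event of Lemma 2, $(q_{n\delta}s)(x_K)\ge e^{-32\nu}\eta hK/8$. Since $\mathbb E\,s(x_K)^2\le Ch^2K^2$, the complementary event contributes $o(hK)$. Thus $2e_n\ge chK-Ch\ge c'hN$ for large $N$. ∎

## Appendix B. Operator Bounds under a Ricci Lower Bound

From now on we assume (2.2). The letter $C$ denotes constants bounded by a polynomial in $d$, and $\delta\le1/C$. Let $p_t(x,y)$ be the kernel of $H_t$. We use the following standard facts.

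- **(F1)** $\mathrm{Lip}(S_tf)\le e^{2t}\mathrm{Lip}f$, by the Bakry–Émery gradient bound [Wan14].
- **(F2)** $H_t[\mathrm{dist}(x,\cdot)^2](x)\le C(t+t^2)$, by Laplacian comparison.
- **(F3)** $|S_tu|^2\le e^tH_t(u^2)$, by Girsanov's theorem and Cauchy–Schwarz.
- **(F4)** $|B(x,r')|\le(r'/r)^de^{r'}|B(x,r)|$ for $r\le r'$, by Bishop–Gromov.
- **(F5)** $\|\nabla^2u\|^2\le\|\Delta u\|^2+\|\nabla u\|^2$ in $L^2$, by Bochner's formula.
- **(F6)** For $0<t<t'$, the Li–Yau Harnack inequality [LY86] with parameter $2$ gives
$$p_t(x,z)\le p_{t'}(x,y)\Big(\frac{t'}t\Big)^d\exp\Big(\frac{\mathrm{dist}(y,z)^2}{t'-t}+t'-t\Big).$$

Bounding the displacement of each process, with (F2) and (F3) for the SDE, gives the trivial estimate
$$\|D_nf\|_\infty\le Cnh\,\mathrm{Lip}f\qquad(n\delta\le1).\tag{B.1}$$
Unmarked norms below are $L^2$ norms or $L^2$ operator norms.

### B.1 Comparison in $L^2$

**Lemma 5.** There is $T_0=1/\mathrm{poly}(d)\le1/2$ such that $\|D_m\|\le Cm^{-3/4}$ whenever $m\ge1$ and $m\delta\le T_0$.

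*Proof.* **Step 1: Zero drift.** Let $\Psi(\sigma)=\mathbb E\cos(\sigma|\zeta|)$ and $y=d\sigma^2/2$. We claim that
$$\frac y{1+Cy}\le1-\Psi(\sigma)\le\min\{y,\,2-1/C\}.\tag{B.2}$$
Taylor's formula gives $y-y^2/3\le1-\Psi\le y$, which settles the case $y\le1$. The density of $|\zeta|$ is at least an absolute constant $c>0$ on $[\sqrt d,\sqrt d+1]$. So for $y\ge1$,
$$|\Psi(\sigma)|\le1-c+c\,\Big|\frac{\sin(\sigma/2)}{\sigma/2}\Big|\le1-\frac1C.$$
This proves (B.2).

Regard functions on $M$ as functions on the unit tangent bundle, whose fibres carry the uniform probability measure. By Liouville's theorem, the generator $X_1$ of the geodesic flow is skew-adjoint. The symmetry $v\mapsto-v$ shows that $P_0$ is self-adjoint, with $\langle f,P_0f\rangle=\langle f,\Psi(h|X_1|)f\rangle$. Put
$$Q=1-P_0,\qquad G=-\tfrac\delta2\Delta,\qquad Y=-\tfrac{d\delta}2X_1^2 .$$
For smooth $u$ on $M$ we have $X_1^2u=\nabla^2u(v,v)$, so the fibre average of $Yu$ is $Gu$. Now (B.2) gives
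$$0\le Q\le G,\qquad Q\le2-1/C,\qquad\langle f,Qf\rangle\ge\langle f,Y(1+CY)^{-1}f\rangle .$$
By Cauchy–Schwarz and (F5),
$$\langle Gu,f\rangle^2=\langle Yu,f\rangle^2\le\langle f,Qf\rangle\langle u,(Y+CY^2)u\rangle\le\langle f,Qf\rangle\big((1+C\delta)\langle u,Gu\rangle+C\|Gu\|^2\big).$$

Restrict to functions of mean zero, on which $G^{-1}$ is bounded. Taking $f=Gu$ shows that $Q$ is invertible there. Taking $f=Q^{-1}Gu$, and recalling $Q\le G$, we get
$$G^{-1}\le Q^{-1}\le(1+C\delta)G^{-1}+C .$$
Apply the operator monotone function $x\mapsto x/(m+x)$. For $m\delta\le1$ this gives
$$0\le(1+mQ)^{-1}-(1+mG)^{-1}\le C\delta+C/m\le C/m .$$

The function $F(x)=e^{1-1/x}$ on $(0,1]$ extends to an element of $C_c^\infty(\mathbb R)$. By Fourier inversion it is Lipschitz on self-adjoint operators. Applying $F$ gives $\|e^{-mQ}-e^{-mG}\|\le C/m$.

For $q\in[0,2-1/C]$ we have $|(1-q)^m-e^{-mq}|\le C/m$ and $q(1-q)^{2k}\le C/(k+1)$. Therefore
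$$\|P_0^m-H_{m\delta}\|\le C/m,\qquad\|Q^{1/2}P_0^k\|\le C(k+1)^{-1/2}.\tag{B.3}$$

**Step 2: One step of drift.** Let $\|\cdot\|_{i\to j}$ be the operator norm between the Sobolev spaces with norms $\|f\|_i=\|(1-\Delta)^{i/2}f\|$. Put
$$\mathcal B=\beta\cdot\nabla,\qquad V=P-P_0,\qquad W=S_\delta-H_\delta.$$
By (2.2) and (F5), $\|\mathcal B\|_{i\to i-1}\le C$ for $i=0,1,2$.

We now work on $TM$ with Gaussian measures on the fibres. Let $X$ be the skew-adjoint generator of the geodesic flow, and let $\mathbb E_v$ be the fibre average. Then
$$Pf=\mathbb E_v[Z\,e^{hX}f],\qquad Z=e^{h\langle\beta,v\rangle-\delta|\beta|^2/2},\qquad\|e^{hX}f-f\|^2=2\langle f,Qf\rangle .$$
Since $Vf=\mathbb E_v[(Z-1)(e^{hX}f-f)]$, we get $\|Vf\|\le Ch\|Q^{1/2}f\|$.

Write $Z=1+h\langle\beta,v\rangle+Z_2$. In each fibre, $Z_2$ has $L^2$ norm at most $\delta$ and is orthogonal to affine functions of $v$. For a function $u$ on $M$, put $\hat u=u\langle\beta,v\rangle$. This function is odd in $v$, and $\|X\hat u\|\le C\|u\|_1$. The symmetry $v\mapsto-v$ gives
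$$\langle u,Vf\rangle=h\langle\hat u,\sinh(hX)f\rangle+\langle uZ_2,e^{hX}f\rangle,$$
$$\langle u,(V-\delta\mathcal B)f\rangle=h\langle\hat u,(\sinh(hX)-hX)f\rangle+\langle uZ_2,(e^{hX}-1-hX)f\rangle .$$
Apply the spectral theorem, with $\|X^2f\|\le C\|f\|_2$ from (F5). Together with (B.3), this yields
$$\|VP_0^k\|\le\frac{Ch}{\sqrt{k+1}},\qquad\|V\|_{0\to-1}\le C\delta,\qquad\|V-\delta\mathcal B\|_{2\to-1}\le C\delta^2.\tag{B.4}$$

For the SDE, use $S_t=H_t+\int_0^tH_{t-r}\mathcal BS_r\,dr$ and $\|H_t\|_{-1\to0}\le Ct^{-1/2}$. If $t\le T_0$ and $T_0$ is small, these give
$$\|S_t\|_{-1\to0}\le Ct^{-1/2},\qquad\|S_t\|_{-1\to-1}\le C,\qquad\|S_t\|\le C.$$
Consequently $\|S_t-1\|_{1\to-1}\le Ct$. Also $\|H_t-1\|_{2\to0}\le t$. From $W=\int_0^\delta S_{\delta-r}\mathcal BH_r\,dr$ we then obtain, for $k\delta\le T_0$,
$$\|WH_{k\delta}\|\le\frac{Ch}{\sqrt{k+1}},\qquad\|W\|_{0\to-1}\le C\delta,\qquad\|W-\delta\mathcal B\|_{2\to-1}\le C\delta^2.\tag{B.5}$$

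**Step 3: Summation.** Subtracting the Duhamel formulas for $P^m-P_0^m$ and $S_{m\delta}-H_{m\delta}$ gives
$$D_m=(P_0^m-H_{m\delta})+\sum_{j+k=m-1}S_{j\delta}(VP_0^k-WH_{k\delta})+\sum_{j+k=m-1}D_jVP_0^k .$$
We have $VP_0^k-WH_{k\delta}=V(P_0^k-H_{k\delta})+(V-W)H_{k\delta}$, and $\|H_t\|_{0\to2}\le C/t$. So (B.3)–(B.5) give
$$\|VP_0^k-WH_{k\delta}\|_{0\to-1}\le C\delta/(k+1).$$
The terms of the first sum with $j\ge1$ therefore have norm at most $Chj^{-1/2}(k+1)^{-1}$. The term $j=0$ has norm at most $Chm^{-1/2}$. Since $h\le m^{-1/2}$, the first sum has norm at most $Cm^{-1}\log(2m)$. Thus, for some $C_0=\mathrm{poly}(d)$,
$$\|D_m\|\le C_0m^{-3/4}+Ch\sum_{j=1}^{m-1}(m-j)^{-1/2}\|D_j\| .$$
If $\|D_j\|\le2C_0j^{-3/4}$ for $j<m$, the last term is at most $CC_0\sqrt{m\delta}\,m^{-3/4}$. For small $T_0$ this closes the induction. ∎

### B.2 Exponential Weights

**Lemma 6.** Let $\varphi$ be $\lambda$-Lipschitz, where $\lambda\ge1$ and $m\delta\lambda^2\le1/C$. Then $\|e^\varphi D_me^{-\varphi}\|\le Cm^{-2/3}$.

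*Proof.* We first bound the two conjugated evolutions separately. For $u=S_tf$, integration by parts gives
$$\frac d{dt}\int e^{2\varphi}u^2\le\int e^{2\varphi}\big(-|\nabla u|^2+2(\lambda+1)|u||\nabla u|\big)\le(\lambda+1)^2\int e^{2\varphi}u^2 .$$

For the scheme, write $e^\varphi Pe^{-\varphi}=P_0+\mathcal E$, where
$$\mathcal Ef=\mathbb E_v[(e^\xi-1)e^{hX}f],\qquad\xi=h\langle\beta,v\rangle+(\varphi-e^{hX}\varphi)-\delta|\beta|^2/2 .$$
Since $|\xi|\le2\lambda h(1+|v|)$, we have $\|\mathcal E\|\le C\lambda h$.

Let $f$ be real with $\|f\|=1$, and put $q=\langle f,Qf\rangle$. Expand $e^\xi-1$ in $\langle f,\mathcal Ef\rangle$. The term $h\langle\beta,v\rangle$ has fibre mean zero, so it contributes at most $h\sqrt{2q}$. The term $\varphi-e^{hX}\varphi$ contributes $\langle\varphi f,P_0f\rangle-\langle f,P_0(\varphi f)\rangle=0$. The remainder contributes at most $C\lambda^2\delta$.

Since $0\le Q\le2-1/C$, we have $\|P_0f\|^2\le1-q/C$ and $\|P_0f-f\|\le\sqrt{2q}$. Hence
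$$\|(P_0+\mathcal E)f\|^2\le1-q/C+C\lambda h\sqrt q+C\lambda^2\delta\le1+C\lambda^2\delta .$$

Apply both bounds with $9\varphi$ in place of $\varphi$. The analytic family $e^{9z\varphi}D_me^{-9z\varphi}$ then has norm at most $C$ on $\mathrm{Re}\,z=1$. By Lemma 5 it has norm at most $Cm^{-3/4}$ on $\mathrm{Re}\,z=0$. The three-lines theorem at $z=1/9$ gives the claim. ∎

## Appendix C. Local Bounds and Proof of Lemma 4

Define the norm $[u]_t=\|H_t(u^2)\|_\infty^{1/2}$, which is nonincreasing in $t$. For $t,t'\le T_0$, facts (F3) and (F6) give
$$\|S_tu\|_\infty\le2[u]_t,\qquad[S_ru]_t\le e^r[u]_t,\qquad[u]_t\le2[u]_{t'}\ \text{ if }t\ge(1-\tfrac1{2d})t'.\tag{C.1}$$

**Lemma 7.** There is an integer $m_*=\mathrm{poly}(d)\ge4d$ such that, for $m\ge m_*$ and $t=m\delta\le T_0$,
$$[D_mu]_t\le\tfrac1{10}[u]_t,\qquad[D_mf]_t\le Chm^{-1/6}\,\mathrm{Lip}f .$$

*Proof.* Fix $x$. Put $\lambda=4\sqrt{d/t}$ and $t^{(j)}=t(1+j/d)$, and define
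$$\omega(y)=\max_zp_t(x,z)e^{-\lambda\,\mathrm{dist}(y,z)}.$$
Then $\log\omega$ is $\lambda$-Lipschitz. If $j\ge1$ and $j-1\le\mathrm{dist}(y,z)\sqrt{d/t}<j$, then (F6) gives $p_t(x,z)\le e^{3j}p_{t^{(j)}}(x,y)$. Therefore
$$p_t(x,\cdot)\le\omega\le e^4\sum_{j\ge1}e^{-j}p_{t^{(j)}}(x,\cdot).$$

For a suitable integer $C_1=\mathrm{poly}(d)$ and all $1\le m'\le m/C_1$, Lemma 6 applies with $\varphi=\frac12\log\omega$. It gives
$$H_t\big((D_{m'}u)^2\big)(x)\le Cm'^{-4/3}\sum_{j\ge1}e^{-j}H_{t^{(j)}}(u^2)(x).$$
Hence $[D_{m'}u]_t\le Cm'^{-2/3}[u]_t$. Taking $u=f-f(x)$ and using (F2), we also get $[D_{m'}f]_t\le Cm'^{-2/3}\sqrt t\,\mathrm{Lip}f$.

Split $m$ into $2C_1$ nearly equal parts $m'$. In the norm $[\cdot]_t$, each $P^{m'}$ has norm at most $e^{m'\delta}+Cm^{-2/3}$. If $m_*$ is large, the product of these bounds is at most $C$. Iterating (2.1), with (F1) and (C.1), gives
$$[D_mu]_t\le Cm^{-2/3}[u]_t,\qquad[D_mf]_t\le Cm^{-2/3}\sqrt{m\delta}\,\mathrm{Lip}f.$$
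Enlarging $m_*$ finishes the proof. ∎

**Proof of Lemma 4.** Put $t_*=m_*\delta$. We may assume $t_*\le T_0/2$.

**Step 1: From large scales to small.** We show that
$$[D_kf]_{t_*}\le Ch\qquad(k\delta\le T_0).\tag{C.2}$$
If $k<4dm_*$, this follows from (B.1). Otherwise define $k_0=k$, $m_j=\lfloor k_{j-1}/(4d)\rfloor$ and $k_j=k_{j-1}-m_j$. Let $J$ be the last index with $m_J\ge m_*$. Then $k_J<4dm_*$, and for $1\le j\le J$,
$$m_{j+1}\ge(1-\tfrac1{2d})m_j,\qquad m_j\ge\frac{k_{j-1}}{8d}.$$
The second inequality shows that $k_j\le(1-\frac1{8d})k_{j-1}$. Hence $\sum_{j\le J}m_j^{-1/6}\le C$.

Put $n_j=k_J+m_1+\dots+m_j$ and $t_j=m_j\delta$, so that $n_J=k$. By (2.1), $D_{n_j}f=v_j+u_j$, where $v_0=D_{k_J}f$, $u_0=0$, and
$$v_j=P^{m_j}v_{j-1}+S_{t_j}u_{j-1},\qquad u_j=D_{m_j}(u_{j-1}+S_{n_{j-1}\delta}f).$$
Let $b_j=[u_j]_{t_j}$ and $b_0=0$. Lemma 7 and (C.1) give
$$b_j\le\tfrac15b_{j-1}+Chm_j^{-1/6},\qquad\|v_j\|_\infty\le\|v_{j-1}\|_\infty+4b_{j-1}.$$
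So $\sum_jb_j\le Ch$. By (B.1) we have $\|v_0\|_\infty\le Ch$, and hence $\|v_J\|_\infty\le Ch$. Finally, $m_*>m_{J+1}\ge(1-\frac1{2d})m_J$, so $[u_J]_{t_*}\le2b_J$. This proves (C.2).

**Step 2: Part (a).** Let $k\delta\le T_0/2$, and write $n=im_*+n'$ with $0\le n'<m_*$. By (2.1), (B.1) and (C.2), the function $u=P^{n'}D_kf$ satisfies $[u]_{t_*}\le Ch$. We have
$$P^nD_kf=P^{im_*}u=(D_{m_*})^iu+\sum_{l<i}P^{(i-1-l)m_*}S_{t_*}(D_{m_*})^lu .$$
By Lemma 7 and (C.1), the sum is at most $Ch$ in the supremum norm. Also $[(D_{m_*})^iu]_{t_*}\le10^{-i}Ch$.

It remains to compare $[\cdot]_{t_*}$ with averages over balls. By (F2), there is $t=\delta/C$ such that $p_t(x,\cdot)$ gives mass at least $1/2$ to $B(x,h)$. Integrating (F6) over $z\in B(x,h)$ then yields
$$p_{t_*}(x,y)\ge e^{-C}/|B(x,h)|\qquad(y\in B(x,h)).$$
Chebyshev's inequality now gives $\Theta(\{|P^nD_kf|>Ch\})\le e^C100^{-i}$, which proves (a).

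**Step 3: Part (b).** Choose $n\le C'j$, with $C'=\mathrm{poly}(d)$, so that the bound in (a) is at most $e^{-j}$. If $k\le n$, use (B.1). Otherwise write $D_kf=P^nD_{k-n}f+D_nS_{(k-n)\delta}f$. Apply (a) to the first term and (B.1) to the second. ∎

## Appendix D. Pointwise Bounds and Proof of Theorem 2

This is the only part of the upper bound that uses $L_R$. Put $\Lambda=2+\delta L_R$ and $\ell=h/(3\Lambda)$, so that $3\ell\sqrt{L_R}\le1$. Let $U(x,\cdot)$ be the law of $\mathrm{Exp}_x(v)$, where $v$ is uniform in the ball of radius $\ell$ in $T_xM$.

### D.1 Short Steps and Dispersion

**Lemma 8.** For all $x$ and $A$, $U(x,A)\le\Lambda^C\Theta(A)$.

*Proof.* We count preimages as in [CGT82]. By Rauch's theorem, the singular values of $d\mathrm{Exp}_x$ lie in $[1/2,2]$ on the ball of radius $3\ell$. Let $\#_r(z)$ be the number of preimages of $z$ of norm less than $r$.

Join $z,z'\in B(x,\ell)$ by a path of length less than $2\ell$. This path lifts from each preimage of $z$ of norm less than $\ell$. By the Gauss lemma, the lift stays in the ball of radius $3\ell$. Distinct lifts have distinct endpoints, so $\#_\ell(z)\le\#_{3\ell}(z')$.

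Integrating over $z'$ gives $\#_\ell(z)|B(x,\ell)|\le6^dV_\ell$, where $V_\ell$ is the volume of the Euclidean ball of radius $\ell$. The density of $U(x,\cdot)$ is therefore at most $2^d\#_\ell(z)/V_\ell\le12^d/|B(x,\ell)|$. The claim follows from (F4). ∎

**Lemma 9.** For $0<\varepsilon\le1/2$ and all $A$, $\Theta(\{P1_A>\varepsilon\})\le(\Lambda/\varepsilon)^C\Theta(A)^2$.

*Proof.* Cauchy–Schwarz gives $(P1_A)^2\le2P_01_A$, so it suffices to treat $P_0$. Let $\bar r=\sqrt d+\sqrt{2\log(3/\varepsilon)}$, so that $\mathbb P(|\zeta|>\bar r)\le\varepsilon/3$. For a unit vector $v$, let $\gamma_v$ be its geodesic, and put
$$I_v=\{t\in[0,\bar rh]:\gamma_v(t)\in A\}.$$

Suppose that $P_01_A(y)>\varepsilon$. The density of $|\zeta|$ is at most $1$. So $|I_v|\ge\varepsilon h/3$ for at least a fraction $\varepsilon/3$ of the unit vectors $v$ at $y$.

For such $v$, some interval of length $\ell$ meets $I_v$ in a set of measure $l\ge\sigma\ell$, where $\sigma=\varepsilon/(6\bar r)$. The pairs $t<t'$ in this set have area $l^2/2$. Those with $t'-t<\sigma\ell/4$ have area at most $l^2/4$. Hence
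$$\int_0^{\bar rh}\int_{\sigma\ell/4}^{\ell}1_A(\gamma_v(t))\,1_A(\gamma_v(t+r))\,dr\,dt\ge\frac{(\sigma\ell)^2}4 .$$

Average over $v$, integrate over $y\in B(x,h)$, and move the base point to $\gamma_v(t)$ by Liouville's theorem. In polar coordinates at the new base point $z$, the integral over $r$ and the direction is at most $(4/\sigma)^{d-1}\ell\,U(z,A)$. Thus
$$\frac{\varepsilon(\sigma\ell)^2}{12}\,\big|\{P_01_A>\varepsilon\}\cap B(x,h)\big|\le\bar rh\,\big|A\cap B(x,(\bar r+1)h)\big|\,(4/\sigma)^{d-1}\ell\,\sup_zU(z,A).$$

Cover $B(x,(\bar r+1)h)$ by the $h$-balls centred at a maximal $h$-separated subset. By (F4) and $\bar r\le C\log(1/\varepsilon)$,
$$|A\cap B(x,(\bar r+1)h)|\le\varepsilon^{-C}\Theta(A)|B(x,h)|.$$
Lemma 8 completes the proof. ∎

### D.2 Approximate Continuity

Let $T_1=1/\mathrm{poly}(d)$ be such that Lemma 4 holds for $k\delta\le T_1$. Fix a 1-Lipschitz function $f$, and put
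$$E=\max_{n\delta\le T_1}\|D_nf\|_\infty<\infty.$$

**Lemma 10.** For $n\delta\le T_1$ there is a function $\tilde u$ with $\mathrm{Lip}\,\tilde u\le\exp(\Lambda^C)$ and $\|D_nf-\tilde u\|_\infty\le E/8+Ch\log\Lambda$.

*Proof.* Lemmas 4(b) and 8 give $U(x,\{|D_kf|>Cjh\})\le\Lambda^Ce^{-j}$. Summing over $j$,
$$\|UD_kf\|_\infty\le Ch\log\Lambda\qquad(k\delta\le T_1).\tag{D.1}$$

On the ball of radius $\ell$, the density of $\delta\beta+h\zeta$ is at least $e^{-2}(2\pi\delta)^{-d/2}$. So $P=pU+\bar P$, where $p=\Lambda^{-C}$ and $\bar P$ is a nonnegative kernel of mass $1-p$. With $I=\min\{n,\lceil3/p\rceil\}$,
$$P^nf=\bar P^IP^{n-I}f+p\sum_{i<I}\bar P^iUP^{n-1-i}f .$$
Replace each $P^kf$ on the right by $S_{k\delta}f$, subtract $S_{n\delta}f$, and call the result $\tilde u$. The first term does not change if $I=n$, and otherwise changes by at most $e^{-3}E$. By (D.1), the sum changes by at most $Ch\log\Lambda$.

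For the Lipschitz bound, couple the tangent vectors by parallel transport along a unit-speed geodesic. This produces Jacobi fields with $|J(0)|=1$ and $|J'(0)|\le1$, along geodesics on $[0,1]$ of speed at most $h(1+|\zeta|)$. The Jacobi equation gives
$$|J(1)|\le2\exp\big(\sqrt{\delta L_R}\,(1+|\zeta|)\big).$$
So $P$, and likewise $U$, multiply Lipschitz constants by at most $e^{C\Lambda}$. The same then holds for $\bar P=P-pU$. Since $I\le\Lambda^C$, the bound on $\mathrm{Lip}\,\tilde u$ follows. ∎

### D.3 Proof of Theorem 2

**Step 1: Short times.** Let $r_0=h\exp(-\Lambda^C)$, with $C$ as in Lemma 10. By (F4), we can choose an integer $J$ with $1\le J\le C\log\Lambda$ such that
$$|B(x,r_0)|>e^{-2^J}|B(x,h)|\qquad\text{for all }x.\tag{D.2}$$
If $n\le J$ and $n\delta\le T_1$, then (B.1) gives $\|D_nf\|_\infty\le Ch\log\Lambda$. So let $J<n\le T_1/\delta$.

Put $\varepsilon=1/(8J)$, and let $\mathcal G\le\Lambda^C$ be the corresponding factor in Lemma 9. By Lemma 4(b), the set $A_0=\{|D_{n-J}f|>Ch\log\Lambda\}$ satisfies $\mathcal G\,\Theta(A_0)\le1/e$ for a suitable $C$.

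Define $A_{i+1}=\{P1_{A_i}>\varepsilon\}$. Lemma 9 gives $\mathcal G\,\Theta(A_{i+1})\le(\mathcal G\,\Theta(A_i))^2$, and therefore
$$\Theta(A_J)\le e^{-2^J}.$$
Also $P1_{A_i}\le1_{A_{i+1}}+\varepsilon$, so $P^J1_{A_0}\le1/8$ outside $A_J$. By (2.1) and (B.1),
$$|D_nf(y)|\le E/8+Ch\log\Lambda\qquad(y\notin A_J).$$

By (D.2), every $x$ lies within distance $r_0$ of some $y\notin A_J$. Lemma 10 then gives
$$|D_nf(x)|\le|D_nf(y)|+h+2(E/8+Ch\log\Lambda)\le\tfrac38E+Ch\log\Lambda .$$
Taking the maximum over $x$ and $n$ gives $E\le Ch\log\Lambda$. Undoing the normalization (2.2) proves the first assertion.

**Step 2: All times.** Return to the original units. Let $\mathcal C_0$ be the constant in the first assertion, and put $n_0=\lfloor1/(\mathcal C_0\delta)\rfloor$. Then $n_0\delta\ge1/(2\mathcal C_0)$. Split $n$ into blocks of length $n_0$ and a final shorter block, and iterate (2.1). Since $P$ is a contraction in the supremum norm,
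$$e_n\le\max_{m\le n_0}e_m\cdot\sum_{i\ge0}\Gamma e^{-\alpha in_0\delta}\le\Gamma\Big(1+\frac{2\mathcal C_0}\alpha\Big)\,\mathcal C_0\sqrt\delta\,\log(2+\delta L_R).$$
This proves the second assertion. ∎
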